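\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\rail}{rail}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Spectral Filters, Rewiring and Pooling\\ Cannot Reach 3-WL with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral convolution supports masked by a sparse receptive field give graph networks that keep a linear number of features and match 3-WL models in experiments. We prove that no equivariant design can turn this observation into a guarantee. Our networks may build their own architecture from the input graph. They may rewire it, create nodes for tuples and subgraphs, pool nodes into clusters, diagonalize dense matrices for free, and repeat these steps any number of times with features of unlimited width. Only the nesting depth of a single layer is bounded. We show that such a network needs memory $n^{3/2-o(1)}$ to be as powerful as 3-WL, already on graphs with at most $3n$ edges. For $k\ge4$, it needs memory $n^{(k-1)/2-o(1)}$ to be as powerful as $k$-WL, already on graphs of bounded degree. Both bounds survive the marking of any fixed number of nodes. The proof converts every small symmetric data structure over one graph into a data structure over a second graph that passes the same tests.
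\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) keep one feature vector per node or edge, which makes them usable on large sparse graphs. Their expressive power is bounded by the 1-WL test \cite{xu,morris19}. The 3-WL level is reached by models such as PPGN \cite{maron}, but these keep $n^2$ feature vectors however sparse the input is.

Balcilar et al.\ \cite{balcilar} set out to combine the two advantages. Guided by the matrix language MATLANG \cite{brijder,geerts}, their model GNNML3 computes functions of the Laplacian, keeps only the entries inside a sparse mask, and multiplies them element-wise. Apart from the eigendecomposition its cost is linear, and in their experiments it separates the same graphs as PPGN. This raises a basic question. If spectral computations are free, can some network with linear memory be \emph{provably} as powerful as 3-WL on sparse graphs?

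Known separations treat one design at a time. Message passing on the eigenprojections of one graph matrix is strictly weaker than 3-WL \cite{rattan,zhang,gai}, and sparse higher order models have their own hierarchies \cite{speqnets}. These results do not cover a network that learns a new mask, diagonalizes again, or changes its set of nodes. General lower bounds do not cover it either. Communication arguments \cite{loukas} need local updates. Arity hierarchies \cite{grohe} need features indexed by short tuples of input nodes. Symmetric circuit bounds \cite{anderson} need one wiring that is symmetric under all $n!$ permutations, while an architecture built from the input is only symmetric under the automorphisms of that input.

The main difficulty is pooling. Creating pairs and contracting clusters are the operations behind Choiceless Polynomial Time (CPT) \cite{bgs,deepwl}, and CPT distinguishes the Cai--F\"urer--Immerman (CFI) graphs \cite{cfi} that defeat every fixed WL test \cite{drr}. So the usual hard examples are easy for such networks. CPT was separated from polynomial time only in 2026 \cite{openai}, and the separation has been extended to rank operators and cubic graphs \cite{lean}. Those lower bounds concern properties outside the whole WL hierarchy. The question above asks for a fine bound at its third level.

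In this paper, we answer the question in the negative. We prove a memory lower bound $n^{3/2-\varepsilon}$ for 3-WL and $n^{(k-1)/2-\varepsilon}$ for $k$-WL. It holds for networks that have (i) any number of layers and any feature width, (ii) dense attention and spectral filters at no cost, (iii) input-dependent rewiring, lifting and pooling, and (iv) layers defined implicitly as solutions of equations. To our knowledge, no superlinear bound for 3-WL was known for a model with pooling.

Our graphs are CFI systems on a ladder, as in the round lower bounds of F\"urer \cite{furer} and of Lichter, Ponomarenko and Schweitzer \cite{lps}. The latter also treat walks of unbounded length. We enlarge the CFI symmetries to a nilpotent group of class two, so that small orbits force small supports. As far as we know this device comes from the recent work on CPT \cite{openai}, and we claim no novelty for it. Small supports alone are not enough here, because 3-WL itself only handles objects of small support. The new ingredients are a transfer theorem based on a consistent choice of a rail of the ladder, and a rigidity property of subgroups that provides this choice below the exponent $3/2$.

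Section 2 defines the networks and Section 3 recalls what we need about the WL tests. Section 4 states the lower bounds, and Section 5 builds the graphs behind them. All proofs are in Appendix A.

\section{Generalization of Spectral, Higher Order and Pooling Networks}

We write $[L]=\{1,\dots,L\}$. Features take values in an arbitrary set with a distinguished element $0$. One value may thus be a real vector of any length, or a whole multiset.

\begin{definition}
A \emph{state} is a finite set of \emph{cells} together with finitely many named tensors. A tensor of order $j$ gives a value to each $j$-tuple of cells. The \emph{size} of the state is the number of cells plus the number of non-zero tensor entries.
\end{definition}

A node-labelled graph is a state with an adjacency tensor and a label tensor. Computations on states are described in a tensor language similar to that of \cite{reutter}, with one more operator for matrix powers.

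\begin{definition}
\emph{Expressions} have variables ranging over cells. They are built by four rules.
\begin{enumerate}
\item Tensor entries and equality tests are expressions.
\item Any function of finitely many expressions is an expression.
\item If $E(\bar c,c)$ is an expression, so is the multiset of its values over all cells $c$.
\item If $E(\bar c,c,c')$ is a complex-valued expression, let $M$ be the matrix with entries $M_{c,c'}=E(\bar c,c,c')$. The sequence $((M^t)_{c_0,c_1})_{t\ge0}$ is an expression in $\bar c,c_0,c_1$.
\end{enumerate}
The \emph{depth} is the nesting depth of rules 3 and 4. An expression without free variables is \emph{closed}.
\end{definition}

\begin{remark}
If $M$ is Hermitian with eigenprojections $\Pi_\lambda$, then $(M^t)_{c,c'}=\sum_\lambda\lambda^t(\Pi_\lambda)_{c,c'}$. By the Vandermonde determinant, this sequence determines the function $\lambda\mapsto(\Pi_\lambda)_{c,c'}$. Hence rule 4 gives the entries of $\Phi(M)$ for every frequency response $\Phi$. One further aggregation gives the spectrum of $M$.
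\end{remark}

An \emph{extension} of a state $S$ adds cells and tensors to $S$. It includes a tensor marking the old cells, and the old tensors are zero on tuples containing a new cell. We only require that the result of a layer can be \emph{checked} by an expression.

\begin{definition}
A \emph{layer} is given by names for new tensors and a closed expression $\Theta$. Each state $S$ that it receives must have an extension $S^+$ with $\Theta(S^+)=1$, and any two such extensions must be related by exactly one isomorphism fixing the old cells. The layer passes on the restriction of $S^+$ to a designated list of tensors and to the cells marked by a designated tensor.

A \emph{network} is a finite sequence of layers followed by a closed expression, its output. Its \emph{layer depth} is the largest depth of these expressions. Its \emph{memory} on an input is the largest size of a state in the run, including the input and the states $S^+$.
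\end{definition}

The network may depend on $n$ in any way, and its number of layers is unrestricted. Only the complexity of a single layer will be bounded. Some bound of this kind is necessary, since one deep expression can unfold an entire WL test without storing anything.

\begin{remark}
The following operations are layers. Their depth is bounded in terms of the depth of the expression $E$ that they use and its number of free variables.
\begin{itemize}
\item \emph{Updates and rewiring.} A new tensor satisfies $T(\bar c)=E(\bar c)$ for all $\bar c$. This covers message passing, global attention, learned masks, and both the preprocessing and the forward step of GNNML3.
\item \emph{Lifting and pooling.} There is one new cell for each distinct vector $(E(\bar c,c))_c$, and a new tensor stores this vector as the row of that cell. The vector may describe a tuple, a subgraph, a hard or soft cluster, or a virtual node. Later layers can lift and pool the new cells again.
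\item \emph{Implicit layers.} A new tensor is the unique solution of $T(\bar c)=E(\bar c)$, where $E$ may mention $T$.
\end{itemize}
Dense matrices that are formed inside an expression and not stored cost no memory.
\end{remark}

\section{Characterization of Weisfeiler-Lehman}

We number the tests as in \cite{balcilar}. For $k\ge3$, the $k$-WL test is equivalent to the folklore test of order $k-1$, which colours $(k-1)$-tuples. One round of the folklore test is an update layer of bounded depth. Memory $O(n^{k-1})$ is therefore enough for a network to be as powerful as $k$-WL. We use two classical facts.

\begin{remark}\label{rm:tw}
The $k$-WL test distinguishes two node-labelled graphs if and only if a sentence of $k$-variable first order logic with counting does \cite{cfi}. If a node-labelled graph $B$ has treewidth at most $k-1$, the existence of a label-preserving homomorphism from $B$ is expressible with $k$ variables \cite{kv}. Hence $k$-WL distinguishes two graphs whenever $B$ maps to exactly one of them.
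\end{remark}

\section{How Powerful are Networks with Little Memory?}

Let $\gamma_3=3/2$, and let $\gamma_k=(k-1)/2$ for $k\ge4$.

\begin{theorem}\label{th:main}
Let $k\ge3$, $d\ge1$ and $\varepsilon>0$. For arbitrarily large $n$, there are node-labelled graphs $G,G'$ on $n$ nodes with the following properties.
\begin{enumerate}
\item For $k=3$ they have at most $3n$ edges. For $k\ge4$ their degrees are bounded by a constant depending only on $k$.
\item The $k$-WL test distinguishes them.
\item Every network of layer depth at most $d$ whose memory on $G$ is at most $n^{\gamma_k-\varepsilon}$ has the same output on $G$ and $G'$.
\end{enumerate}
\end{theorem}

In particular, no family of networks with bounded layer depth and memory linear in the number of nodes and edges is as powerful as 3-WL. The exponent does not depend on $d$, so more elaborate layers do not lower it. The best memory exponent for $k$-WL lies between $\gamma_k$ and $k-1$. The node labels are only a convenience and can be removed (Appendix A.1).

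A standard way to gain power without memory is to run a network once for each choice of a few marked nodes and to reuse the space \cite{rattan}. One can also mark nodes at random. The next theorem shows that neither avoids the bound. Marks are given to the network as extra tensors of order one.

\begin{theorem}\label{th:marks}
For every fixed $\mu$, the graphs in Theorem~\ref{th:main} can be chosen with the following additional property. Suppose that a network of layer depth at most $d$ has memory at most $n^{\gamma_k-\varepsilon}$ on $(G,\bar c)$ for every tuple $\bar c$ of $\mu$ marked nodes. Then the multiset of its outputs over all $\bar c$ is the same for $G$ and $G'$.
\end{theorem}

\section{Graphs Beyond Linear Memory}

We first describe the idea for $k=3$. The graph encodes parity equations on a ladder. Its two rails carry vectors $x_1,x_2\in\F_q^2$, and $n$ is close to $q^2$. Each rung imposes a bilinear relation between one linear form in $x_1$ and one in $x_2$, which takes about $q^2$ edges. The 3-WL test adds up these relations from one end of the ladder to the other. The partial sums have rank two, and we show that an equivariant network cannot carry such a relation from one rail to the other with much less than $q^3$ memory.

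\paragraph{Parameters.}
Fix $k$, $d$ and $\delta\in(0,1/8]$ with $1/\delta$ an integer. There are $\kappa=k-1$ \emph{rails}. Let $D$ be a large integer. For $k=3$, let $p=2$ and $m=1$. For $k\ge4$, let $p$ be the least prime above $\kappa^2$ and let $m=\binom{\kappa}{2}D$. Put
\[
w=\lceil\delta D\rceil,\qquad C=2\kappa/\delta,\qquad J=2C(2m+1)+1,\qquad L=8mJ^d .
\]
The elements of $[L]$ are \emph{sites}. The \emph{face} $f\in[L-1]$ lies between the sites $f$ and $f+1$.

A \emph{design} gives each site $i$ two rails $\rho_i<\sigma_i$ and a matrix $M_i\in\F_p^{D\times D}$ of rank at most $D/2$. For each pair of rails, the matrices of its sites must sum to zero. For $x,x'\in(\F_p^D)^\kappa$, put
\[
\beta_i(x,x')=x_{\rho_i}^\top M_i\,x'_{\sigma_i}.
\]
Let $\xi_{\rho_i,i}=M_i^\top x_{\rho_i}$ and $\xi_{\sigma_i,i}=M_ix_{\sigma_i}$, and let $\xi_{\rho,i}=0$ for the other rails. These vectors determine $\beta_i(x,x)$.

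\paragraph{The graphs.}
A \emph{configuration} consists of $x\in(\F_p^D)^\kappa$, vectors $y_f\in\F_p^w$ for the faces, and a matrix $s\in\F_p^{\kappa\times L}$ with zero row sums such that
\begin{equation}\label{eq:hub}
\sum_\rho s_{\rho,i}=\beta_i(x,x)\qquad\text{for every site } i .
\end{equation}
Write $b_{\rho,f}=\sum_{i\le f}s_{\rho,i}$, so that $b_{\rho,0}=b_{\rho,L}=0$, and put $y_0=y_L=0$. We use the following functions of a configuration, called \emph{views}:
\[
\begin{array}{ll}
\text{link }(\rho,f): & (x_\rho,\ y_f,\ b_{\rho,f}),\\
\text{junction }(\rho,i): & (x_\rho,\ y_{i-1},\ y_i,\ b_{\rho,i-1},\ b_{\rho,i}),\\
\text{port }(\rho,i): & (\xi_{\rho,i},\ y_{i-1},\ y_i,\ s_{\rho,i}),\\
\text{hub }i: & \text{the $\kappa$ ports of site $i$ together.}
\end{array}
\]
Each view consists of a linear function of $(x,y)$ and some entries of $b$ or $s$, which we call its \emph{digits}. A junction determines its port and its one or two adjacent links. A hub determines its ports. We call these maps \emph{projections}.

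For $k\ge4$ we factor each projection into smaller ones through intermediate views. The first step keeps all linear data and replaces the digits by the digit of the target. Each later step lowers the rank of the linear data by one. An intermediate view has the site or face index of its target.

The graph $G$ has one node for each value of each view, labelled by the view. Each node is joined to its images under the projections. The \emph{pattern} $B$ has one node for each view and one edge for each projection. The graph $G_i$ differs from $G$ in one projection: the one from junction $(1,i)$ towards port $(1,i)$ is followed by subtracting $1$ from the digit $s_{1,i}$.

\paragraph{The symmetries.}
Let $Z$ be the space of $\kappa\times L$ matrices over $\F_p$ with zero row and column sums. It contains the \emph{rectangles}
\[
R_{\rho\sigma}(i,j)=(\e_\rho-\e_\sigma)(\e_i-\e_j)^\top .
\]
We have $Z=\bigoplus_fZ_f$, where $Z_f$ is spanned by the rectangles $R_{\rho\sigma}(f,f+1)$.

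For $u\in(\F_p^D)^\kappa$, let $\Delta(u,x)$ be the $\kappa\times L$ matrix whose column $i$ has $\beta_i(x,u)$ in row $\rho_i$, has $\beta_i(u,x+u)$ in row $\sigma_i$, and is zero elsewhere. Let $P$ consist of the maps
\begin{equation}\label{eq:action}
(u,v,\Lambda,z):\quad(x,y,s)\mapsto\big(x+u,\ y+v,\ s+\Delta(u,x)+\Lambda y+z\big).
\end{equation}
Here $v\in(\F_p^w)^{L-1}$, $z\in Z$, and $\Lambda y=\sum_f\Lambda_fy_f$ for linear maps $\Lambda_f:\F_p^w\to Z_f$.

\begin{theorem}\label{th:graphs}
For every design, $P$ is a group with $Z$ in its centre, and it acts on $G$ by label-preserving automorphisms. The graphs $G$ and $G_i$ satisfy item 1 of Theorem~\ref{th:main}, and their number of nodes satisfies $p^D\le n\le D^{O(1)}p^{(1+2\delta)D}$. The $k$-WL test distinguishes $G$ from every $G_i$.
\end{theorem}

Let $\Gamma\supseteq P$ be a finite group with $Z$ in its centre, whose action on $G$ extends that of $P$. Fix a threshold $N\le p^{\kappa D}$. A subgroup $K\le\Gamma$ is \emph{cheap} if its index is less than $N$. Everything stored by a network of memory less than $N$ will have a cheap stabilizer.

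We say that $K$ \emph{occupies} the face $f$ if $Z_f\not\subseteq K$. A site $j$ is \emph{free} for $K$ if $K$ occupies no face $f$ with $|f-j|\le m$. Let $K^\perp$ be the space of linear forms on $Z$ that vanish on $K\cap Z$.

Write a linear form on $Z$ as $\chi(z)=\sum_{\rho,i}\chi_{\rho,i}z_{\rho,i}$, and let $|\chi|$ be the number of faces $f$ with $\chi(Z_f)\ne0$. Let $\Omega_\chi$ be the alternating $\kappa D\times\kappa D$ matrix with zero diagonal blocks and, for $\rho<\sigma$, the blocks
\begin{equation}\label{eq:omega}
\Omega_\chi^{\rho\sigma}=\sum_{i:\ (\rho_i,\sigma_i)=(\rho,\sigma)}(\chi_{\rho,i}-\chi_{\sigma,i})\,M_i .
\end{equation}
The form $\chi$ determines the function $i\mapsto\chi_{\rho,i}-\chi_{\sigma,i}$ up to an additive constant. Since the matrices of a pair of rails sum to zero, $\Omega_\chi$ is well defined.

\begin{theorem}\label{th:support}
For every $K\le\Gamma$ and $\chi\in K^\perp$, we have $[P:K\cap P]\ge p^{\frac12\rank\Omega_\chi+w|\chi|}$. A cheap subgroup occupies at most $C$ faces.
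\end{theorem}

\paragraph{Routing.}
The defect of $G_i$ can be moved to another site along any rail. To hide it, we give every stored object a rail along which the defect can pass without affecting that object. The choices must be consistent between an object and its parts. Call a node of $G$ a \emph{middle node} if the index of its view is within $m+2$ of $L/2$.

\begin{definition}
A \emph{routing} assigns $\rail(K)\in[\kappa]$ to each cheap subgroup $K$. It is invariant under conjugation and satisfies two conditions.
\begin{itemize}
\item[(R1)] If $K\le K'$ are cheap and $j,j'$ are free for $K$, then $R_{\rail(K),\rail(K')}(j,j')\in K'$.
\item[(R2)] The stabilizer of a middle node gets rail $2$ if the node has a digit $b_{1,f}$, and rail $1$ otherwise.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:transfer}
Suppose that $G$ has size less than $N$ and that a routing exists. Then every network of layer depth at most $d$ with memory less than $N$ on $G$ has the same output on $G$ and $G_{L/2}$.
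\end{theorem}

It remains to find routings for large $N$. With two rails, we add the scalars of a large field to the symmetries. A cheap subgroup that sees a sum of several rungs is then rigid, and this ties it to one rail. With more rails, a random design forces a majority of the rails to be interchangeable.

\begin{theorem}\label{th:three}
Let $k=3$, $D=2r$ and $q=2^r$, where $r$ is a sufficiently large prime. There are a design and a group $\Gamma=P\rtimes\F_q^*$ that admit a routing for $N=(q-1)q^2$.
\end{theorem}

\begin{theorem}\label{th:higher}
Let $k\ge4$ and let $D$ be sufficiently large. There is a design for which $\Gamma=P$ admits a routing for $N=p^{(\kappa D-\sqrt D)/2}$.
\end{theorem}

\section{Conclusion}

Masked spectral supports take an MPNN beyond 1-WL at linear memory, but they cannot take it to 3-WL. The same holds for every equivariant combination of spectral filtering, rewiring, lifting and pooling with layers of bounded depth. The obstruction comes from the symmetry of what is stored, so more layers, width or precision do not remove it.

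Our bounds leave a gap. The memory exponent of 3-WL lies between $3/2$ and $2$, and we do not know its value. Our graphs for $k=3$ are sparse but have nodes of large degree, and the bounded degree case is open for $k=3$. Finally, apart from Theorem~\ref{th:marks}, the results do not apply to computations that break symmetry, such as those giving random identifiers to all nodes \cite{abboud}.

\appendix
\section{Proofs of Theorems}

Theorems \ref{th:main} and \ref{th:marks} are deduced from Theorems \ref{th:graphs} to \ref{th:higher}, whose proofs do not use them. Implied constants may depend on $k$, $d$ and $\delta$.

\subsection{Theorem 1}

\begin{proof}
Take the design of Theorem~\ref{th:three} or Theorem~\ref{th:higher}, and let $G'=G_{L/2}$. Theorem~\ref{th:graphs} gives items 1 and 2, together with $n\le p^{(1+2\delta+o(1))D}$. In both cases $N=p^{(\gamma_k-o(1))D}$.

Choose $\delta\le1/8$ with $(1+2\delta)(\gamma_k-\varepsilon)<\gamma_k$. For large $D$, both $n^{\gamma_k-\varepsilon}$ and the size $O(n)$ of $G$ are less than $N$. Theorem~\ref{th:transfer} gives item 3.
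\end{proof}

To remove the labels, number the views and attach to each node a path whose length is the number of its view. This multiplies $n$ by $D^{O(1)}$. The original nodes are exactly those of degree at least three, so 1-WL recovers their labels. A path node has the same stabilizer as the node to which its path is attached, so Step 4 of Appendix A.5 leaves the new edges unchanged. The rest of the proof is the same.

\subsection{Theorem 2}

\begin{proof}
Place $\mu+1$ copies of the design end to end, and call them \emph{segments}. Define configurations and views on the $(\mu+1)L$ sites as before, with two changes. Each segment has its own vector $x$, and a link at a face between two segments keeps only $(y_f,b_{\rho,f})$. These links belong to no segment, and an intermediate view belongs to the segment of its junction or hub. Let $\widehat G$ be the resulting graph. Let $\widehat G_t$ be the graph with the defect at site $L/2$ of segment $t$.

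The number of nodes grows by a constant factor. The proof of Theorem~\ref{th:graphs} shows that these graphs are sparse and that $k$-WL distinguishes $\widehat G$ from $\widehat G_1$. There is also a label-preserving isomorphism $\psi_t:\widehat G_t\to\widehat G_1$. It adds $1$ to the digit $b_{1,f}$, wherever this digit occurs, for all faces $f$ between the two defects.

Let $\Gamma$ act on the data of segment $t$ and of its internal faces. The changes to $s$ have zero row sums within the segment, so all nodes outside the segment are fixed. The middle nodes of the segment have the same stabilizers as in $G$.

Given $\mu$ marks $\bar c$, let $t$ be the first segment without a mark. Then $\Gamma$ acts on the marked graph $(\widehat G,\bar c)$. By Step 4 of Appendix A.5, its twist is $(\widehat G_t,\bar c)$. By Step 3, the network has the same output on these two inputs, and hence also on $(\widehat G_1,\psi_t\bar c)$. The index $t$ depends only on the labels of $\bar c$, so $\bar c\mapsto\psi_t\bar c$ is a bijection. This proves the equality of the multisets. The same argument without marks gives item 3 of Theorem~\ref{th:main} for the pair $\widehat G,\widehat G_1$.
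\end{proof}

\subsection{Theorem 3}

\begin{proof}
\emph{The group.} The rows of $\Delta(u,x)$ sum to zero, because the matrices of each pair of rails do. Its column $i$ sums to $\beta_i(x+u,x+u)-\beta_i(x,x)$. So \eqref{eq:action} maps configurations to configurations. Expanding by bilinearity gives
\[
\Delta(u',x)+\Delta(u,x+u')-\Delta(u+u',x)=\zeta(u',u),
\]
where
\[
\zeta(u',u)=\sum_i\beta_i(u',u)\,(\e_{\rho_i}-\e_{\sigma_i})\,\e_i^\top\in Z .
\]
Therefore
\begin{equation}\label{eq:law}
(u,v,\Lambda,z)(u',v',\Lambda',z')=\big(u+u',\,v+v',\,\Lambda+\Lambda',\,z+z'+\zeta(u',u)+\Lambda v'\big).
\end{equation}
Thus $P$ is a group, $Z$ is central, and $P/Z$ is the vector space of triples $(u,v,\Lambda)$.

Under a fixed element of $P$, the change of $s_{\rho,i}$ depends only on $\xi_{\rho,i}$, $y_{i-1}$ and $y_i$. The change of $b_{\rho,f}$ depends only on $x_\rho$ and $y_f$. Linear functions of $(x,y)$ are translated. So the new value of each view is a function of its old value. This defines an action on the nodes that commutes with the projections.

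\emph{Size.} Each view has at most $p^{D+2w+\kappa}$ values. For hubs this uses $\rank M_i\le D/2$. There are $O(LD)=D^{O(1)}$ views, which gives the upper bound on $n$. Applying $P$ to the zero configuration shows that every $x$ occurs, so $n\ge p^D$. For $k=3$, each node has at most three images, so there are at most $3n$ edges. For $k\ge4$, each projection has fibres of size at most $p^\kappa$ and $B$ has degree at most $\kappa$, so the degrees are bounded. The same counts hold in $G_i$.

\emph{Separation.} The pattern $B$ is a subdivision of the graph in which the junctions of each rail form a path and hub $i$ is adjacent to the junctions of site $i$. This graph has a path decomposition with bags of size $\kappa+1$. Take the junctions of site $i$ together with their hub, drop the hub, and then advance the junctions to site $i+1$ one at a time. Since $\kappa\ge2$, the subdivision also has treewidth at most $\kappa=k-1$.

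The zero configuration gives a homomorphism $B\to G$. Suppose that there is one to $G_i$. Along rail $\rho$, the chosen junctions and links agree on a vector $x_\rho$ and on digits $b_{\rho,f}$. The chosen port $(\rho,j)$ then holds the vector $\xi_{\rho,j}$ of this $x$. Its digit is $b_{\rho,j}-b_{\rho,j-1}$, decreased by $1$ if $(\rho,j)=(1,i)$. So the digits of all chosen ports sum to $-1$. Each chosen hub satisfies \eqref{eq:hub}, so they also sum to $\sum_j\beta_j(x,x)=0$. This is a contradiction, and Remark~\ref{rm:tw} applies.
\end{proof}

\subsection{Theorem 4}

\begin{proof}
Let $U$ be the image of $K\cap P$ in $P/Z$. By \eqref{eq:law}, applying $\chi$ to a commutator gives the alternating form
\begin{equation}\label{eq:form}
u'^\top\Omega_\chi u+\sum_f\chi\big(\Lambda_fv'_f-\Lambda'_fv_f\big)
\end{equation}
on $P/Z$. Its terms involve disjoint sets of coordinates. The term of face $f$ has rank $2w$ if $\chi(Z_f)\ne0$, and is zero otherwise. So the form has rank $\rank\Omega_\chi+2w|\chi|$.

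Commutators of elements of $K\cap P$ lie in $K\cap Z$, so the form vanishes on $U\times U$. The codimension of $U$ is therefore at least half the rank. This proves the inequality.

If $K$ is cheap, then $[P:K\cap P]\le[\Gamma:K]<p^{\kappa D}$. Hence $|\chi|\le\kappa/\delta$ for all $\chi\in K^\perp$. For each occupied face $f$, a uniformly random $\chi\in K^\perp$ is non-zero on $Z_f$ with probability at least $1/2$. So at most $2\kappa/\delta=C$ faces are occupied.
\end{proof}

\subsection{Theorem 5}

\begin{proof}
Consider a state $S$ on which $\Gamma$ acts by automorphisms. We apply the terms cheap, occupy, free and $\rail$ to cells and tuples through their stabilizers. These notions are constant on orbits. A tuple occupies a face exactly when one of its entries does. By Theorem~\ref{th:support}, all but at most $C(2m+1)=(J-1)/2$ sites are free for a cheap tuple.

Call $S$ \emph{cheap} if all its cells, and all tuples with a non-zero entry in some tensor, are cheap. This holds whenever $S$ has size less than $N$.

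\medskip\noindent\emph{Step 1: twisting a cheap state.}
Fix a site $i$. For a cheap tuple $\bar c$, choose a site $j$ that is free for it. Define $\tau_i\bar c$ by replacing each entry $c$ with
\begin{equation}\label{eq:twist}
R_{\rail(\bar c),\rail(c)}(i,j)\cdot c .
\end{equation}
Another free site $j'$ changes this rectangle by $R_{\rail(\bar c),\rail(c)}(j,j')$, which fixes $c$ by (R1). So $\tau_i\bar c$ does not depend on $j$. In particular, $\tau_i\bar c=\bar c$ when $i$ is free for $\bar c$.

Since $Z$ is central, $\tau_i$ commutes with $\Gamma$ and preserves the stabilizer of each entry. It is therefore a bijection on cheap tuples, inverted by the opposite rectangles. The \emph{twist} $S^i$ has the same cells as $S$. Its tensors are given by $T^i(\tau_i\bar c)=T(\bar c)$ on cheap tuples, and are zero on all other tuples. Tensors of order one are unchanged. As $\tau_i$ depends only on the action of $\Gamma$, twisting commutes with restriction to a list of tensors or to an invariant set of cells.

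For sites $i,i'$ and a rail $\pi$, define
\[
\alpha^\pi_{i,i'}(c)=R_{\pi,\rail(c)}(i',i)\cdot c .
\]
This map permutes each orbit and preserves stabilizers. We claim that it is an isomorphism $S^i\to S^{i'}$. Let $\bar c$ be cheap with rail $\rho$, and let $\sigma$ be the rail of one of its entries. Then
\[
R_{\pi\sigma}(i',i)+R_{\rho\sigma}(i,j)=R_{\pi\rho}(i',i)+R_{\rho\sigma}(i',j).
\]
The element $z=R_{\pi\rho}(i',i)$ is the same for all entries, so $\alpha^\pi_{i,i'}(\tau_i\bar c)=\tau_{i'}(z\bar c)$. Hence
\[
T^{i'}(\alpha^\pi_{i,i'}\tau_i\bar c)=T(z\bar c)=T(\bar c)=T^i(\tau_i\bar c).
\]
Tuples that are not cheap map to tuples that are not cheap, and all tensors vanish on these. This proves the claim.

The isomorphism $\alpha^\pi_{i,i'}$ fixes two kinds of cells:
\begin{itemize}
\item[(a)] cells for which all sites from $i$ to $i'$ are free, because the rectangle is a sum of elements of the spaces $Z_f$ between these sites;
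\item[(b)] cells whose rail is $\pi$.
\end{itemize}

\medskip\noindent\emph{Step 2: expressions do not see the twist.}
We prove the following statement by induction on $E$.
\begin{quote}
Let $E$ have depth at most $h$ and let $\bar c$ be any assignment of its variables. Let $I$ be an interval of $J^h$ sites, all free for $\bar c$, and let $i\in I$. Then $E(S^i,\bar c)=E(S,\bar c)$.
\end{quote}
For a tensor entry, either the tuple is cheap and fixed by $\tau_i$, or both values are zero. Equality tests and rule 2 are immediate.

For rules 3 and 4, cut $I$ into $J$ intervals of length $J^{h-1}$. Two orbits of cells have at most $J-1$ non-free sites in total. So for any two orbits, one of these intervals is free for both. By (a), every map $\alpha$ between sites of $I$ fixes $\bar c$.

For rule 3, let $E'(\bar c,c)$ be the aggregated expression and let $O$ be an orbit. Choose $i'$ in an interval that is free for $O$, and put $\alpha=\alpha^1_{i',i}$. For $c\in O$, induction gives
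\[
E'(S,\bar c,c)=E'(S^{i'},\bar c,c)=E'(S^i,\bar c,\alpha c).
\]
Since $\alpha$ permutes $O$, this orbit contributes the same multiset in $S$ and in $S^i$.

For rule 4, write $M(S)$ for the matrix. The entry of $M^0$ is an equality test. For $t\ge1$, the entry of $M^t$ is a sum over walks $c_0,\dots,c_t$ whose two ends belong to $\bar c$. Fix the orbits $O_0,\dots,O_t$ of the walk. For each step $a\in[t]$, choose $i_a$ in an interval that is free for $O_{a-1}$ and $O_a$. Define isomorphisms $\varphi_a:S^{i_a}\to S^i$ by
\[
\varphi_1=\alpha^1_{i_1,i},\qquad\varphi_{a+1}=\varphi_a\circ\alpha^{\rail(O_a)}_{i_{a+1},i_a}.
\]
They all fix $\bar c$ and permute each orbit. By (b), $\varphi_{a+1}$ and $\varphi_a$ agree on $O_a$. Induction gives
\[
M(S)_{c_{a-1},c_a}=M(S^{i_a})_{c_{a-1},c_a}=M(S^i)_{\varphi_ac_{a-1},\,\varphi_ac_a}.
\]
So applying $\varphi_a$ to each inner cell $c_a$ is a bijection on the walks with these ends and orbits. It carries the weight of a walk in $S$ to the weight of its image in $S^i$. Summing over all sequences of orbits completes the induction.

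Since $L\ge J^d$, every closed expression of depth at most $d$ has the same value on $S$ and $S^i$, for every site $i$.

\medskip\noindent\emph{Step 3: layers commute with the twist.}
Let a layer with expression $\Theta$ extend $S$ to a state $S^+$ of size less than $N$. Renaming the old cells by an element $g\in\Gamma$ gives another extension of $S$ that satisfies $\Theta$. By uniqueness, $g$ extends to exactly one automorphism of $S^+$. So $\Gamma$ acts on $S^+$, and $S^+$ is cheap.

The twist $(S^+)^i$ is an extension of $S^i$, and it satisfies $\Theta$ by Step 2. Up to isomorphism, it is therefore the extension that the layer produces from $S^i$. The restriction at the end of the layer also commutes with twisting.

Now suppose that a network has memory less than $N$ on an input $S$ with an action of $\Gamma$. By induction on the layers, its run on $S^i$ is the twist of its run on $S$. By Step 2, the two outputs agree.

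\medskip\noindent\emph{Step 4: the twist of $G$.}
Let $i=L/2$. An edge of $G$ joins a node $c$ to its image $c'$ under a projection, so the pair $(c,c')$ has the same stabilizer as $c$. In either orientation, \eqref{eq:twist} fixes $c$ and moves $c'$ by $R_{\rail(c),\rail(c')}(i,j)$, where $j$ is free for $c$. If $i$ is free for $c$, the edge is unchanged. Otherwise both ends are middle nodes.

By (R2), the two rails then differ only when $c$ is a junction $(1,i')$ and $c'$ has the digit $s_{1,i'}$. This junction occupies the faces next to $i'$, so $j\ne i'$. Thus $R_{21}(i,j)$ subtracts $1$ from $s_{1,i'}$ if $i'=i$, and fixes it otherwise. Hence the twist $G^i$ is $G_{L/2}$, and Step 3 finishes the proof.
\end{proof}

\subsection{Theorem 6}

\begin{proof}
\emph{The design.} Here $L$ does not depend on $r$. Let $r$ be an odd prime with $q>2^{L+1}$, and fix distinct $a_1,\dots,a_L\in\F_q$. Choose $\eta\in\F_q^L$ uniformly among the solutions of $\sum_i\eta_ia_i^j=0$ for $j=0,1,2$. For $I\subseteq[L]$, let
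\[
Q_I=\sum_{i\in I}\eta_i\begin{pmatrix}1&a_i\\a_i&a_i^2\end{pmatrix},\qquad\text{so that}\qquad\det Q_I=\sum_{\substack{i,j\in I\\ i<j}}\eta_i\eta_j(a_i-a_j)^2 .
\]
Suppose that $2\le|I|\le L/2$. At least three coordinates lie outside $I$, so $(\eta_i)_{i\in I}$ is uniform by the Vandermonde determinant. The determinant of $Q_I$ is a non-zero quadratic polynomial in these coordinates. It thus vanishes with probability at most $2/q$. Moreover $Q_{[L]}=0$, so complementary sets have the same matrix. By a union bound, we can fix $\eta$ such that
\begin{equation}\label{eq:generic}
Q_I\text{ is invertible whenever }2\le|I|\le L-2 .
\end{equation}
In particular, every $\eta_i$ is non-zero.

Identify $\F_2^D$ with $\F_q^2$. Let $\ell_i:\F_q^2\to\F_q$ be the product with the row $(1,a_i)$, and put
\[
\beta_i(x,x')=\Tr_{\F_q/\F_2}\big(\eta_i\,\ell_i(x_1)\,\ell_i(x'_2)\big).
\]
These forms have rank $r=D/2$ over $\F_2$ and sum to zero, so they form a design. The vector $\xi_{\rho,i}$ carries the same information as $\ell_i(x_\rho)$.

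Let $\theta\in\F_q^*$ act by $(x_1,x_2)\mapsto(\theta x_1,\theta^{-1}x_2)$, fixing $y$ and $s$. This preserves every $\beta_i$ and induces a map on every view, so it acts on $G$. It conjugates $((u_1,u_2),v,\Lambda,z)$ to $((\theta u_1,\theta^{-1}u_2),v,\Lambda,z)$. We obtain the group $\Gamma=P\rtimes\F_q^*$, with $Z$ in its centre.

\emph{Light subgroups.} A linear form $\chi$ on $Z$ is described by the set $I=\{i:\chi_{1,i}\ne\chi_{2,i}\}$, up to complement. It is non-zero on $R_{12}(j,j')$ exactly when $I$ contains just one of $j,j'$. Call a cheap subgroup $K$ \emph{heavy} if some $\chi\in K^\perp$ has $2\le|I|\le L-2$, and \emph{light} otherwise.

If $K$ is light, every non-zero $\chi\in K^\perp$ is described by a singleton $\{i\}$. Then $K$ occupies a face next to $i$, so $i$ is not free. Hence all of $K^\perp$ vanishes on rectangles with free ends. As $K\cap Z$ is the annihilator of $K^\perp$, we get
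\begin{equation}\label{eq:light}
R_{12}(j,j')\in K\qquad\text{for light $K$ and sites $j,j'$ free for $K$.}
\end{equation}

\emph{Heavy subgroups.} Let $K$ be heavy, with witness $\chi$ and set $I$. Let $U$ be the image of $K\cap P$ in $P/Z$. Let $U_1$ and $U_2$ be the intersections of $U$ with the coordinate spaces of $u_1$ and of $u_2$. We claim that they are $\F_q$-subspaces and that
\begin{equation}\label{eq:rigid}
\dim_{\F_q}U_1+\dim_{\F_q}U_2=2 .
\end{equation}

By \eqref{eq:generic}, $\Omega_\chi$ has rank $4r$. Theorem~\ref{th:support} gives $[P:K\cap P]\ge q^2$. If $K$ were contained in $P$, its index in $\Gamma$ would be at least $(q-1)q^2=N$. So $K$ has an element whose image in $\F_q^*$ is some $\theta\ne1$. This element normalizes $K\cap P$. Hence $U$ is invariant under
\[
(u_1,u_2,v,\Lambda)\mapsto(\theta u_1,\theta^{-1}u_2,v,\Lambda).
\]

Since $r$ is prime, $\F_2[\theta]=\F_q$. The elements $\theta$ and $\theta^{-1}$ are not Galois conjugate. Indeed, an automorphism sending $\theta$ to $\theta^{-1}$ would have trivial square. It would then be trivial because $r$ is odd, which gives $\theta^2=1$ and so $\theta=1$. Thus the minimal polynomials of $\theta$, $\theta^{-1}$ and $1$ over $\F_2$ are distinct and irreducible. By primary decomposition,
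\[
U=U_1\oplus U_2\oplus U_0,
\]
where $U_0$ lies in the coordinates $(v,\Lambda)$. The spaces $U_1$ and $U_2$ are invariant under $\F_2[\theta]=\F_q$.

Now $q^{4-\dim U_1-\dim U_2}\le[P/Z:U]<q^3$, so the sum in \eqref{eq:rigid} is at least $2$. The form \eqref{eq:form} vanishes on $U$, so $\Tr(u_1^\top Q_Iu_2)=0$ on $U_1\times U_2$. Replacing $u_1$ by its $\F_q$-multiples gives $u_1^\top Q_Iu_2=0$. Since $Q_I$ is invertible, the sum is at most $2$. This proves \eqref{eq:rigid}.

\emph{The routing.} Put $\rail(K)=2$ if $K$ is heavy and $U_2=\F_q^2$, and $\rail(K)=1$ otherwise. This is invariant under conjugation.

For (R1), let $K\le K'$ be cheap. Sites that are free for $K$ are free for $K'$, so \eqref{eq:light} settles the case where $K'$ is light. If $K'$ is heavy, so is $K$, because $K'^\perp\subseteq K^\perp$. The spaces $U_1,U_2$ of $K$ are contained in those of $K'$, and by \eqref{eq:rigid} they are equal. So the two rails agree and the rectangle is zero.

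For (R2), note first that the nodes of $G$ are cheap for large $r$. The stabilizer of a port or hub at site $i$ is light, since its only non-zero form is described by $\{i\}$. A middle node with a digit $b_{\rho,f}$ has the form described by $[f]$, so its stabilizer is heavy. Suppose that $\rho=1$. Translating $x_2$ by any $u_2$ changes only the digits of the node, and an element of $Z$ restores them. So $U_2=\F_q^2$ and the rail is $2$. If $\rho=2$, the same argument gives $U_1=\F_q^2$. Then $U_2=0$ by \eqref{eq:rigid}, and the rail is $1$.
\end{proof}

\subsection{Theorem 7}

\begin{proof}
\emph{The design.} Cut the sites into $L/m$ \emph{periods} of $m$ consecutive sites. In each period, give $D$ sites to each pair of rails. Independently for each pair $\rho<\sigma$, choose matrices $W_t^{\rho\sigma}\in\F_p^{D\times D}$, one for each period $t$, uniformly subject to $\sum_tW_t^{\rho\sigma}=0$. At the $a$-th site of this pair in period $t$, let $M_i$ be $W_t^{\rho\sigma}$ with all rows except row $a$ set to zero. This is a design.

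Call a linear form $\chi$ on $Z$ \emph{spread} if $|\chi|\le C$ and the rails have a partition into parts of size at most $\kappa/2$ with the following property. For $\rho,\sigma$ in different parts, the function $i\mapsto\chi_{\rho,i}-\chi_{\sigma,i}$ is constant on each of two periods, with two different values. We claim that, for some choice of the design,
\begin{equation}\label{eq:spread}
\rank\Omega_\chi\ge\kappa D-\sqrt D\qquad\text{for every spread }\chi .
\end{equation}

Fix a spread $\chi$ and such a partition. Take $\rho<\sigma$ in different parts, with the two periods $t,t'$. Subtracting a constant from the function does not change \eqref{eq:omega}, so we may assume that it vanishes on period $t'$. Then $\Omega^{\rho\sigma}_\chi$ is a non-zero multiple of $W_t^{\rho\sigma}$ plus a function of the matrices of the periods other than $t$ and $t'$. The matrices of the periods other than $t'$ are independent and uniform. So $\Omega^{\rho\sigma}_\chi$ is uniform. Different pairs of rails are independent.

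The partition of the rails induces a partition of the $\kappa D$ coordinates. Condition on the entries of $\Omega_\chi$ within parts. We bound the expected number of non-zero vectors $u$ with $\Omega_\chi u=0$.
\begin{itemize}
\item Suppose that $u$ is supported in one part. The coordinates of $\Omega_\chi u$ outside that part are independent and uniform. A part contains at most half of the coordinates, so each part contributes at most $1$ to the expectation.
\item Suppose that $u_a\ne0$ and $u_{a'}\ne0$ for coordinates $a,a'$ in different parts. The vector $\Omega_\chi u$ is an affine function of the random entries. A vector $g$ annihilates its linear part exactly when $g_hu_{h'}=g_{h'}u_h$ for all $h,h'$ in different parts. After subtracting a multiple of $u$ from $g$, we may assume $g_a=0$. Then $g$ vanishes outside the part of $a$, and comparison with $a'$ shows that it also vanishes inside. So $\Omega_\chi u$ is uniform on an affine hyperplane, and it is zero with probability at most $p^{1-\kappa D}$. These vectors contribute at most $p$ in total.
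\end{itemize}
Thus the expected size of the kernel is at most $1+\kappa+p$. By Markov's inequality, \eqref{eq:spread} fails for $\chi$ with probability at most $(1+\kappa+p)p^{-\sqrt D}$. Since $Z=\bigoplus_fZ_f$, at most $(Lp^\kappa)^C=D^{O(1)}$ forms have $|\chi|\le C$. A union bound proves the claim for large $D$. Fix such a design.

\emph{A majority of equivalent rails.} Let $K$ be cheap. Call the rails $\rho,\sigma$ \emph{equivalent for $K$} if $R_{\rho\sigma}(j,j')\in K$ for all sites $j,j'$ that are free for $K$. This is an equivalence relation, because $R_{\rho\sigma}+R_{\sigma\pi}=R_{\rho\pi}$. We show that one class has more than $\kappa/2$ rails.

Suppose not. For each inequivalent pair of rails, choose a rectangle with free ends that lies outside $K$. A uniformly random $\chi\in K^\perp$ vanishes on each of these rectangles with probability $1/p$. There are fewer than $p$ of them, so some $\chi\in K^\perp$ vanishes on none.

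No face inside the period of a free site is occupied. So every function $i\mapsto\chi_{\rho,i}-\chi_{\sigma,i}$ is constant on such a period. For an inequivalent pair, its values at the two ends of the chosen rectangle differ. Also $|\chi|\le C$ by Theorem~\ref{th:support}. Hence $\chi$ is spread. Theorem~\ref{th:support} and \eqref{eq:spread} now give $[P:K]\ge N$, a contradiction.

\emph{The routing.} Let $\rail(K)$ be the least rail in the majority class. It depends only on $K\cap Z$, so it is invariant under conjugation.

For (R1), let $K\le K'$ be cheap. Their majority classes share a rail $\pi$. If $j,j'$ are free for $K$, they are also free for $K'$. So $R_{\rail(K),\pi}(j,j')\in K$ and $R_{\pi,\rail(K')}(j,j')\in K'$. The sum of these two rectangles lies in $K'$, as required.

For (R2), the nodes of $G$ are cheap for large $D$. A node whose digits are entries of $s$ at site $i$ is fixed by all rectangles with no end at $i$. Since $i$ is not free for this node, all rails are equivalent and it gets rail $1$. Now take a middle node with a digit $b_{\pi,f}$. Rectangles that avoid rail $\pi$ fix it. The sites $1$ and $L$ are free for it, and $R_{\pi\sigma}(1,L)$ moves it for every $\sigma\ne\pi$. Since $\kappa\ge3$, its majority class is $[\kappa]\setminus\{\pi\}$. So it gets rail $2$ if $\pi=1$, and rail $1$ otherwise.
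\end{proof}

\end{document}
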